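\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathcal}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{High-Rate Nested-Lattice Inner Products with Almost Linearly Many Table Lookups via Parity Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical nested-lattice quantizer of Kaplan and Ordentlich describes a vector by $M$ layers, and recovers the inner product of two quantized vectors from $M^2$ queries to one small lookup table (LUT). We show that the number of queries can be made almost linear in $M$ at a vanishing relative cost in rate. Fix a lattice, a nesting ratio $q\geq3$ and $0<\eps\leq1/2$. For all large $M$, we append at most $M^{1-\delta}$ parity layers to each vector, where $\delta=\Omega(\eps^2/\log(1/\eps))$, so that exactly the same inner product becomes a fixed weighted sum of at most $M^{1+\eps}$ queries to the same LUT. We also prove lower bounds for schemes that keep the original layers, append $r$ arbitrary ones, and sum fixed tables, each indexed by one layer of each vector. For exact decoding, such schemes need $(1-o(1))M^2$ queries if $r=o(\sqrt{M/\log M})$, and they need $r\geq M^{1-\eps/2-o(1)}$ to reach $M^{1+\eps}$ queries. The results are asymptotic in $M$, and the constants in the construction are large.
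\end{abstract}

\section{Introduction}

Quantizing the factors of a matrix product reduces the amount of data that must be read from memory. Nested lattice codes attain the optimal tradeoff between rate and distortion for this task~\cite{OP24}. Their low-complexity versions split each column into chunks of a small dimension $d$ and apply a Voronoi code~\cite{CS83} to every chunk. The inner product of two quantized chunks can then be read from a lookup table (LUT), but at rate $R$ this table has $2^{2dR}$ entries.

Kaplan and Ordentlich~\cite{KO25} decoupled the table size from the rate. Their quantizer represents two chunks as $\hat x=\sum_{i<M}q^ia_i$ and $\hat y=\sum_{j<M}q^jb_j$, where the \emph{layers} $a_i,b_j$ belong to one Voronoi code with $q^d$ points. The rate is $R=M\log_2q$, and the decoder evaluates
\begin{align}
\hat x^\top\hat y=\sum_{i,j<M}q^{i+j}\m L(a_i,b_j),\quad \m L(v,v')=v^\top v'.
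\label{eq:school}
\end{align}
The table $\m L$ no longer grows with $R$, but the number of queries grows as $M^2$.

Since~\eqref{eq:school} is long multiplication, one may try to replace it by a fast multiplication algorithm~\cite{Toom63} whose operands are computed in advance by the encoders. Evaluation and interpolation, however, require at least $2M-1$ values of each operand. Storing them takes about twice the rate or more, which at best halves the exponent of the distortion as a function of the rate. It is therefore natural to suspect that a subquadratic number of queries costs a constant factor in rate.

The purpose of this work is to show that it does not, and to bound how much extra rate is needed. We leave the quantizer of~\cite{KO25} unchanged and append $r$ \emph{parity layers} to each chunk, computed from that chunk alone. The decoder remains a sum of table entries over a fixed set of pairs of layers. For a fixed lattice, fixed $q\geq3$ and $M\to\infty$, we prove the following.
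\begin{itemize}
\item For each fixed $0<\eps\leq1/2$, the exact value of~\eqref{eq:school} can be obtained from $M^{1+\eps}$ weighted queries to $\m L$ with $r\leq M^{1-\delta}$, where $\delta=\Omega(\eps^2/\log(1/\eps))$ (Theorem~\ref{thm:upper}). In particular, $M^{1+o(1)}$ queries suffice at rate $(1+o(1))R$. Every exact scheme needs at least $M$ queries.
\item If $r=o(\sqrt{M/\log M})$, then no choice of parity layers and tables gives exact decoding with fewer than $(1-o(1))M^2$ queries. If $\sqrt M\leq r\leq M/\ln M$, then $\Omega(M^3/(r^2\log M))$ queries are needed. Theorem~\ref{thm:lower} extends both bounds to approximate decoding with a worst-case error guarantee.
\end{itemize}
Thus, in this model, almost linear decoding is possible with $o(M)$ parity layers, and is impossible with $M^{1-\delta}$ of them for any fixed $\delta>0$. The overhead vanishes only relative to $R$, and by the lower bound it must grow in absolute terms. We claim no speedup for the small values of $M$ simulated in~\cite{KO25}.

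\textbf{Related Work:} Decoding inner products by summing table entries is standard in product and additive quantization~\cite{JDS11,BL14}, and the high-rate theory of quantized matrix multiplication is developed further in~\cite{OP26}. We know of no earlier subquadratic decoder of the form~\eqref{eq:school} with a fixed table and rate $(1+o(1))R$.

Our methods come from matrix rigidity~\cite{Val77}. Following Alman and Williams~\cite{AW17}, Dvir and Liu~\cite{DL20} wrote every $M\times M$ circulant matrix as a matrix with $M^\eps$ nonzero entries per row plus one of rank $M/\exp(\eps^{c_1}\log^{c_2}M)$, for constants $c_1,c_2>0$. Related decompositions of the multiplication tensor were studied in~\cite{PRS97}. A decomposition of this kind does not by itself give an almost linear decoder. When it is used directly, each term of the low-rank part is paired with every layer of the other vector, which costs the rank times $M$ queries. We need \emph{local} access to the parity layers as well, that is, a succinct linear data structure in the sense of~\cite{DGW19}. We also need the parity symbols to be short lattice vectors, whereas~\cite{DL20} works over number fields whose degree grows with $M$.

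The idea of factoring each component of a Kronecker product into simple matrices, and setting aside indices with an atypical score, is due to Alman~\cite{Alm21} and Kivva~\cite{Kiv21}. We use it with a number of factors that does not depend on the sizes of the components. Bounded factorizations into block triangular matrices are known~\cite{Urs23}, and we prove the version we need. Local access is obtained by cutting a circuit at a few intermediate values, as in~\cite{Val77}. The passage from one-dimensional to multidimensional convolution is classical~\cite{AB74,AC77}. Our lower bound borrows the partition into progressions with which Goldreich and Tal~\cite{GT18} proved rigidity $\Omega(M^3/(r^2\log M))$ for random Toeplitz matrices. Their theorem does not apply here, because the matrix $(q^{i+j})$ has rank one. We use instead the fact that layers take boundedly many values.

\section{Hierarchical Quantizers with Parity Layers}

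We begin with notation. Write $[M]=\{0,\ldots,M-1\}$. Let $L\subset\RR^d$ be a full-rank lattice, let $Q_L$ be its nearest neighbor quantizer with ties broken in an $L$-translation-invariant way, and let $\m V=Q_L^{-1}(0)$. Throughout, $q\geq3$ is an integer. The Voronoi code $\m A_q=L\cap q\m V$ contains $0$ and has exactly one point in each of the $q^d$ cosets of $qL$. Hence distinct sequences $a\in\m A_q^M$ give distinct points $\hat x=\sum_iq^ia_i$. Every such sequence is produced by the encoder of~\cite{KO25}, for instance on the input $\hat x$ itself.

An \emph{$(M,r,T)$ scheme} consists of
\begin{itemize}
\item two arbitrary maps $\m A_q^M\to\m A_q^r$, which extend $a$ by parity layers $a_M,\ldots,a_{M+r-1}$ and $b$ by parity layers $b_M,\ldots,b_{M+r-1}$;
\item a set $E\subset[M+r]^2$ of at most $T$ pairs, and a table $\m T_{ij}:\m A_q\times\m A_q\to\RR$ for each $(i,j)\in E$.
\end{itemize}
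Its rate is $(M+r)\log_2q$, and its output is
\begin{align}
\Phi(a,b)=\sum_{(i,j)\in E}\m T_{ij}(a_i,b_j).
\label{eq:model}
\end{align}
The scheme is \emph{exact} if $\Phi(a,b)=\hat x^\top\hat y$ for all $a,b\in\m A_q^M$. Thus~\eqref{eq:school} is an exact $(M,0,M^2)$ scheme.

Every exact scheme has $T\geq M$, whatever $r$ is. Indeed, $\m A_q$ spans $\RR^d$, since it maps onto $L/qL\cong\ZZ_q^d$. The $q^{dM}$ functions $\Phi(a,\cdot)$ are therefore distinct, while each is determined by the values of at most $T$ layers in fixed positions.

\subsection{Factoring the Fourier Matrix}

Our parity layers will be a few intermediate values of a Fourier transform, computed in a particular order. Borrowing a term from~\cite{DS98}, we call a square matrix $A$ a \emph{lifting step} with \emph{target set} $P$ if every nonzero off-diagonal entry $A_{xy}$ has $x\in P$ and $y\notin P$. A diagonal matrix is a lifting step with any target set. A product of lifting steps with a common target set is a lifting step, and so is the transpose of a lifting step.

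\begin{lemma}
For every integer $p\geq2$, the matrix $F_p=(e^{2\pi\mathrm{i}xy/p})_{x,y\in[p]}$ is a product of $24$ lifting steps with entries in $\QQ(e^{2\pi\mathrm{i}/p})$.
\label{lem:lift}
\end{lemma}

\begin{proof}
All matrices below are over this field. The leading principal submatrices of $F_p$ are nonsingular Vandermonde matrices, so $F_p$ is the product of an invertible lower triangular and an invertible upper triangular matrix. By transposition, it suffices to write an invertible lower triangular matrix $C$ as a product of $12$ steps. Diagonal factors can be absorbed into a neighboring step, so we may assume that the diagonal entries of $C$ are distinct.

Split the indices into consecutive blocks of sizes $\lfloor p/2\rfloor$, $\lfloor p/2\rfloor$ and at most one. Then $C=\diag(C_1,C_2,C_3)C'$, where $C'$ is block lower triangular with identity diagonal blocks. The matrix $C'$ is a product of two steps, which carry its first and second block columns, respectively. The factor $\diag(I,I,C_3)$ is diagonal.

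Since $C_1$ is triangular with distinct diagonal entries, $C_1=S\Lambda S^{-1}$ with $\Lambda$ diagonal. On the first two blocks, put
\begin{align*}
U=\begin{pmatrix}I&S\\0&I\end{pmatrix},\qquad
V=\begin{pmatrix}I&0\\-S^{-1}&I\end{pmatrix}.
\end{align*}
As in Whitehead's lemma, $UVU=\left(\begin{smallmatrix}0&S\\-S^{-1}&0\end{smallmatrix}\right)$. Conjugating $\diag(I,\Lambda)$ by this matrix gives
\begin{align*}
\diag(C_1,I)=U\,V\left(U\diag(I,\Lambda)U^{-1}\right)V^{-1}U^{-1}.
\end{align*}
These five factors are lifting steps, and remain so when extended by the identity on the third block. Exchanging the first two blocks handles $C_2$ in five more steps. The total is $2+5+5=12$.
\end{proof}

\subsection{Proposed Parity Layers}

Fix an integer $k\geq2$. Let $p_1<\cdots<p_k$ be the first $k$ primes, and put
\begin{align*}
N=p_1\cdots p_k,\qquad \nu=\left\lceil\frac{\ln M}{\ln(N/2)}\right\rceil,\qquad \ell=k\nu.
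\end{align*}
Let $\zeta=e^{2\pi\mathrm{i}/N}$ and $K=\QQ(\zeta)$. The degree $\varphi(N)$ of $K$ does not depend on $M$. In this section and the next, implied constants may depend on $L$, $q$ and $k$.

By the Chinese remainder theorem, we identify the group $\Gamma=\ZZ_N^\nu$ with $(\ZZ_{p_1}\times\cdots\times\ZZ_{p_k})^\nu$. We refer to these $\ell$ cyclic factors as \emph{axes}, and measure Hamming distance in $\Gamma$ with respect to them. Let $F$ be the Kronecker product of the Fourier matrices of the axes. It is invertible over $K$, and $F_{z,y+y'}=F_{z,y}F_{z,y'}$.

For $i\in[M]$, let $\iota(i)\in\ZZ_N^\nu$ be the sequence of digits of $i$ in base $N/2$. Two digits sum to less than $N$, so $\iota(i)+\iota(j)$ determines $i+j$. We place the layers of $a$ in an array $X:\Gamma\to\CC^d$ by setting $X(\iota(i))=a_i$, with all other entries equal to zero.

By Lemma~\ref{lem:lift}, the Fourier matrix of axis $c$ equals $A_{c,24}\cdots A_{c,1}$, where $A_{c,t}$ is a lifting step with target set $P_{c,t}$. We use the same factorization for axes of the same size. We compute $FX$ in $24$ \emph{rounds}, where round $t$ applies $A_{c,t}$ along axis $c$ for $c=1,\ldots,\ell$ in turn. Denote the successive arrays by $X^{(0)}=X,X^{(1)},\ldots,X^{(24\ell)}$. Operations along different axes commute, so $X^{(24\ell)}=FX$.

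For $z\in\Gamma$, define the score $s_t(z)=|\{c:z_c\in P_{c,t}\}|$, and let $\bar s_t$ be its average over $\Gamma$. The encoder records all intermediate values at the locations
\begin{align*}
\m B=\left\{z\in\Gamma~:~|s_t(z)-\bar s_t|>\nu\sqrt k\ \text{ for some }t\right\}.
\end{align*}

\begin{lemma}
We have $|\m B|\leq48e^{-2\nu}|\Gamma|$. Moreover, every $(FX)(z)$ is a $K$-linear combination, with coefficients independent of $X$, of input values $X(z')$ and recorded values $X^{(u)}(z')$, $z'\in\m B$, in which every location $z'$ is within Hamming distance $24(2\nu\sqrt k+1)$ of $z$.
\label{lem:local}
\end{lemma}

\begin{proof}
For uniform $z$, the score $s_t(z)$ is a sum of $\ell$ independent indicators. By Hoeffding's inequality~\cite{Hoe63}, it deviates from its mean by more than $\nu\sqrt k$ with probability at most $2e^{-2\nu^2k/\ell}=2e^{-2\nu}$. A union bound over $t$ gives the first claim.

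For the second claim, start from $X^{(24\ell)}(z)$. Whenever a term $X^{(u)}(y)$ with $u\geq1$ and $y\notin\m B$ occurs, replace it by its defining combination of entries of $X^{(u-1)}$. At the end, only input values and recorded values remain.

Suppose that step $u$ applies $A_{c,t}$. Then $X^{(u)}(y)$ involves only $X^{(u-1)}(y)$ and entries $X^{(u-1)}(y')$, where $y'$ is obtained by changing $y_c$ from a value in $P_{c,t}$ to a value outside it. Thus, along any chain of replacements, each change of location in round $t$ alters one coordinate and lowers $s_t$ by one. Each change starts at a point outside $\m B$. The scores $s_t$ of the starting points in round $t$ are therefore distinct integers in an interval of length $2\nu\sqrt k$. Hence there are at most $2\nu\sqrt k+1$ changes in each of the $24$ rounds.
\end{proof}

It remains to store the recorded values as layers. Choose a positive integer $\Delta$, depending only on $k$, such that all matrices $\Delta A_{c,t}$ have entries in $\ZZ[\zeta]$. Then $\Delta^uX^{(u)}(z)$ is a combination of $a_0,\ldots,a_{M-1}$ with coefficients in $\ZZ[\zeta]$. Expanding these coefficients in the power basis gives
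\begin{align}
X^{(u)}(z)=\Delta^{-u}\sum_{m\in[\varphi(N)]}\zeta^m\lambda_{u,z,m},
\label{eq:lambda}
\end{align}
where each $\lambda_{u,z,m}$ is a fixed integer combination of the layers. In particular, $\lambda_{u,z,m}\in L$.

\begin{lemma}
There is an integer $H=O(\log M)$, independent of $a$, such that every $\lambda_{u,z,m}$ belongs to $\sum_{i\in[H]}q^i\m A_q$. Its $H$ layers can be found with $H$ calls to $Q_L$.
\label{lem:store}
\end{lemma}

\begin{proof}
Each step acts on the vectors $\lambda_{u,z,m}$ by an integer matrix whose absolute row sums are bounded in terms of $k$. There are $24\ell=O(\log M)$ steps, so $\|\lambda_{u,z,m}\|\leq M^{O(1)}$.

The rest is the argument of~\cite[Lemma 2]{KO25}. Let $\|\cdot\|_{\m V}$ be the norm whose unit ball is the closure of $\m V$. Given $\lambda\in L$, output the layer $\lambda-qQ_L(\lambda/q)\in\m A_q$ and continue with the remainder $Q_L(\lambda/q)$, whose norm is at most $\|\lambda\|_{\m V}/q+1$. After $H$ repetitions, the remainder has norm at most $q^{-H}\|\lambda\|_{\m V}+q/(q-1)$. Since $q\geq3$, this is less than $2$ once $q^H>2\|\lambda\|_{\m V}$. Nonzero lattice vectors have norm at least $2$, so the remainder is then zero.
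\end{proof}

Algorithm~\ref{alg:parity} summarizes the encoder. The same encoder is applied to both vectors.

\begin{algorithm}
\caption{Parity Encoder}\label{alg:parity}
\begin{algorithmic}
\State \textbf{Inputs:} Layers $a_0,\ldots,a_{M-1}\in\m A_q$, parameter $k$
\State \textbf{Outputs:} $r=24\ell\,|\m B|\,\varphi(N)H$ parity layers
\State $X^{(0)}\gets0$; \ $X^{(0)}(\iota(i))\gets a_i$ for $i\in[M]$; \ $u\gets0$
\For{$t=1$ to $24$}
  \For{$c=1$ to $\ell$}
    \State $u\gets u+1$
    \State $X^{(u)}\gets A_{c,t}$ applied to $X^{(u-1)}$ along axis $c$
    \For{$z\in\m B$ and $m\in[\varphi(N)]$}
      \State Append the $H$ layers of $\lambda_{u,z,m}$
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Inner Products with Few Lookups}

Padding the digits makes $\Gamma$ larger than $[M]$ by a factor of order $2^\nu$, while only a fraction of order $e^{-2\nu}$ of its locations is recorded. The second effect dominates, which makes the number of parity layers sublinear. At the same time, the decoder only pairs locations that differ in a fraction of order $1/\sqrt k$ of the axes.

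\begin{theorem}
There is an absolute constant $c_0>0$ with the following property. Fix $L$, $q\geq3$ and $0<\eps\leq1/2$, and let $\delta=c_0\eps^2/\ln(1/\eps)$. For all sufficiently large $M$ there is an exact $(M,r,T)$ scheme with
\begin{align*}
r\leq M^{1-\delta},\qquad T\leq M^{1+\eps},
\end{align*}
that uses only the table $\m L$. Namely, for fixed weights $w_{ij}\in\QQ$,
\begin{align}
\hat x^\top\hat y=\sum_{(i,j)\in E}w_{ij}\,\m L(a_i,b_j).
\label{eq:fast}
\end{align}
The parity layers are computed with $O(M^{1+\eps})$ arithmetic operations on $O(\log M)$-bit integers and $r$ calls to $Q_L$.
\label{thm:upper}
\end{theorem}

\begin{proof}
We use Algorithm~\ref{alg:parity} with $k=\lceil(578/\eps)^2\rceil$. We will need the bounds $N/2\geq k!\geq k^{k/2}$ and $p_k\leq k^2$. The latter follows from Chebyshev's estimates, and gives $\ln N\leq2k\ln k$.

\emph{The decoding identity.} Let $X$ and $Y$ be the arrays of $a$ and $b$. Since $\iota(i)+\iota(j)$ determines $i+j$, there is a function $f:\Gamma\to\ZZ$ with $f(\iota(i)+\iota(j))=q^{i+j}$ for all $i,j\in[M]$. Write $f(y)=\sum_z\tilde f(z)F_{z,y}$ with $\tilde f(z)\in K$. With $\top$ denoting transposition without conjugation,
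\begin{align}
\hat x^\top\hat y&=\sum_{y,y'\in\Gamma}f(y+y')X(y)^\top Y(y')\nonumber\\
&=\sum_{z\in\Gamma}\tilde f(z)\,(FX)(z)^\top(FY)(z).
\label{eq:fourier}
\end{align}
By a \emph{stored vector} we mean an original layer $a_i$, located at $\iota(i)$, or a vector $\lambda_{u,z,m}$ with $z\in\m B$, located at $z$. Enumerate these as $v_\sigma(a)=\sum_in_{\sigma i}a_i$, where $n_{\sigma i}\in\ZZ$. Substituting Lemma~\ref{lem:local} and~\eqref{eq:lambda} into~\eqref{eq:fourier} gives
\begin{align}
\hat x^\top\hat y=\sum_{\sigma,\sigma'}\omega_{\sigma\sigma'}\,v_\sigma(a)^\top v_{\sigma'}(b),
\label{eq:stored}
\end{align}
where $\omega_{\sigma\sigma'}\in K$ vanishes unless the two locations are within distance $D=96\nu\sqrt k+48$.

The derivation of~\eqref{eq:stored} is valid for arbitrary vectors $a_i,b_j\in\RR^d$, so
\begin{align*}
q^{i+j}=\sum_{\sigma,\sigma'}\omega_{\sigma\sigma'}n_{\sigma i}n_{\sigma'j}\qquad\text{for all }i,j\in[M].
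\end{align*}
Apply to these equations a $\QQ$-linear map $K\to\QQ$ that fixes $1$. This makes all $\omega_{\sigma\sigma'}$ rational, preserves~\eqref{eq:stored}, and creates no new nonzero terms. Expanding the stored vectors into their layers by Lemma~\ref{lem:store} now gives~\eqref{eq:fast}.

\emph{The number of parity layers.} We have $(N/2)^{\nu-1}<M\leq(N/2)^\nu$, so $|\Gamma|=O(2^\nu M)$ and $\log M=O(\nu)$. Each location holds at most $1+24\ell\varphi(N)H=O(\nu^2)$ layers. By Lemma~\ref{lem:local}, $r=O(\nu^22^\nu e^{-2\nu}M)$. Since $2<e$, for large $M$ this gives
\begin{align*}
r\leq e^{-\nu}M\leq M^{1-1/\ln N}\leq M^{1-1/(2k\ln k)}.
\end{align*}
By the choice of $k$, we have $1/(2k\ln k)\geq c_0\eps^2/\ln(1/\eps)$ for an absolute constant $c_0>0$.

\emph{The number of queries.} Let $V_D$ be the size of a Hamming ball of radius $D$ in $\Gamma$. For $0<\theta\leq1$ we have $V_D\theta^D\leq(1+p_k\theta)^\ell$. Taking $\theta=k^{-3}$ gives $V_D\leq k^{3D}e^\nu$. Consequently,
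\begin{align*}
|E|=O(\nu^4|\Gamma|V_D)=O\left(M\nu^4(2e)^\nu e^{288\nu\sqrt k\ln k}\right).
\end{align*}
Since $\sqrt k\ln k>\ln(2e)$, for large $M$ this is at most $Me^{289(\nu-1)\sqrt k\ln k}$. Finally, $\nu-1<2\ln M/(k\ln k)$, so
\begin{align*}
|E|\leq M^{1+578/\sqrt k}\leq M^{1+\eps}.
\end{align*}

\emph{The encoder.} Represent the vectors $\lambda_{u,z,m}$ in a basis of $L$. Their coordinates have $O(\log M)$ bits by the proof of Lemma~\ref{lem:store}. Each of the $24\ell$ steps takes $O(|\Gamma|)$ integer operations, and $\ell|\Gamma|=O(M^{1+\eps})$ by the preceding estimate. Each parity layer takes one call to $Q_L$.
\end{proof}

Letting $\eps$ tend to zero slowly enough with $M$, we obtain exact schemes with $r=o(M)$ and $T=M^{1+o(1)}$.

\textbf{Scaling and dithering:} The decoder~\eqref{eq:fast} returns the same number as~\eqref{eq:school}, so the distortion is unchanged for every source. Scale factors, including those chosen by the overload avoidance mechanism of~\cite{KO25}, multiply the output as before. The dithers used there for LUT decoding lie in $q^{-1}\m A_q$. For such a dither $z$, the point $q(\hat x+z)$ has $M+1$ layers, and Theorem~\ref{thm:upper} applies to it.

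\textbf{Product codes:} The weights $w_{ij}$ are multi-precision rational numbers, and need not be powers of $q$. They are, however, the same for all chunks. For long vectors whose chunks share a scale, one can keep an accumulator for each $(i,j)\in E$, add the corresponding table entry for every chunk, and apply the weights once at the end. The work per chunk is then $|E|$ lookups and additions.

\section{Lower Bounds}

We now allow arbitrary parity maps and arbitrary tables in~\eqref{eq:model}, as well as decoding error. For $0\leq\gamma<2$, call a scheme \emph{$\gamma$-accurate} if
\begin{align*}
|\Phi(a,b)-\hat x^\top\hat y|\leq q^{\gamma M}\qquad\text{for all }a,b\in\m A_q^M.
\end{align*}
Exact schemes are $0$-accurate. In lattice units, the codewords have norm $O(q^M)$ and the granular error is $O(1)$. Thus $\gamma=1$ permits an error of the same order as that caused by quantization, while $q^{2M}$ is the order of the inner product itself.

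Let $T_\gamma(M,r)$ be the least $T$ for which a $\gamma$-accurate $(M,r,T)$ scheme exists. Let $\kappa(\gamma)$ be the area of $\{(x,y)\in[0,1]^2:x+y\geq\gamma\}$, so that $\kappa(0)=1$ and $\kappa(1)=1/2$.

\begin{theorem}
Fix $L$, $q\geq3$ and $0\leq\gamma<2$.
\begin{enumerate}
\item[(a)] If $r=o(\sqrt{M/\ln M})$ as $M\to\infty$, then
\begin{align*}
T_\gamma(M,r)=(\kappa(\gamma)+o(1))M^2.
\end{align*}
\item[(b)] There is $c'=c'(L,q,\gamma)>0$ such that, for all large $M$ and all $\sqrt M\leq r\leq M/\ln M$,
\begin{align*}
T_\gamma(M,r)\geq c'\frac{M^3}{r^2\ln M}.
\end{align*}
\end{enumerate}
\label{thm:lower}
\end{theorem}

The proof varies the inputs on a small set of layers while holding the parity layers fixed, and counts the queries needed to follow the resulting changes. Fix a nonzero $v\in\m A_q$, and let $\rho=\lceil rd\log_2q\rceil$. The parity layers of one vector jointly take at most $2^\rho$ values.

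\begin{lemma}
Consider a $\gamma$-accurate $(M,r,T)$ scheme, an integer $g\geq1$, and $h=g+3$. Let $I,J\subset[M]$ be sets of size $m>\rho$, each contained in a residue class modulo $h$. Assume that no integer has more than $\mu$ representations as $i+j$ with $(i,j)\in I\times J$, and that
\begin{align}
\|v\|^2q^{\min I+\min J}>128Mq^{g+\gamma M}.
\label{eq:signif}
\end{align}
Then
\begin{align*}
|E\cap(I\times J)|\geq\frac{(m-\rho)^2}{\mu}\cdot\frac{g}{g+\log_q(4M)}.
\end{align*}
\label{lem:block}
\end{lemma}

\begin{proof}
Consider the $2^m$ sequences $a$ whose layers lie in $\{0,v\}$ on $I$ and vanish elsewhere in $[M]$. Some family $\m F$ of at least $2^{m-\rho}$ of them has the same parity layers. Call $i\in I$ a \emph{pivot} if it is the highest position at which some two members of $\m F$ differ. Distinct members differ at a pivot, so there are at least $m-\rho$ pivots.

For each pivot $i$, choose such a pair $a,a'$, ordered so that $a_i-a'_i=v$. Write $a_s-a'_s=\alpha^i_sv$ with $\alpha^i_s\in\{0,\pm1\}$. Since $q\geq3$, the number $A_i=\sum_s\alpha^i_sq^s$ satisfies $q^i/2\leq A_i\leq3q^i/2$. In the same way, define pivots $j\in J$, pairs $b,b'$, coefficients $\beta^j_t$ and numbers $B_j$.

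Let $E'=E\cap(I\times J)$. For pivots $i$ and $j$, consider
\begin{align*}
\Phi(a,b)-\Phi(a',b)-\Phi(a,b')+\Phi(a',b').
\end{align*}
All queries outside $E'$ cancel, including those that involve a parity layer. A query $(s,t)\in E'$ contributes $W_{st}\alpha^i_s\beta^j_t$, where
\begin{align*}
W_{st}=\m T_{st}(v,v)-\m T_{st}(0,v)-\m T_{st}(v,0)+\m T_{st}(0,0).
\end{align*}
The same combination of exact inner products equals $\|v\|^2A_iB_j$. Hence
\begin{align}
\Big|\|v\|^2A_iB_j-\sum_{(s,t)\in E'}W_{st}\alpha^i_s\beta^j_t\Big|\leq4q^{\gamma M}.
\label{eq:mixed}
\end{align}

Choose one pair of pivots $(i,j)$ for each attainable sum $i+j$, and let $\Pi$ be the resulting set. Then $(m-\rho)^2/\mu\leq|\Pi|\leq2M$. For $\xi\in[q^g]^\Pi$, define
\begin{align*}
S(\xi)&=\sum_{(i,j)\in\Pi}\xi_{ij}A_iB_j,\\
Z_{st}(\xi)&=\sum_{(i,j)\in\Pi}\xi_{ij}\alpha^i_s\beta^j_t,\qquad(s,t)\in E'.
\end{align*}
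By~\eqref{eq:mixed},
\begin{align}
\Big|\|v\|^2S(\xi)-\sum_{(s,t)\in E'}W_{st}Z_{st}(\xi)\Big|\leq8Mq^{g+\gamma M}.
\label{eq:SZ}
\end{align}
If $\xi\neq\xi'$, let $\sigma$ be the largest sum $i+j$ at which they differ. The sums in $\Pi$ are distinct and congruent modulo $h$, so
\begin{align*}
|S(\xi)-S(\xi')|&\geq q^\sigma\Big(\frac14-\frac94q^g\sum_{n\geq1}q^{-nh}\Big)\\
&\geq q^\sigma\Big(\frac14-\frac94\cdot\frac1{26}\Big)>\frac{q^\sigma}8.
\end{align*}
Together with~\eqref{eq:signif} and~\eqref{eq:SZ}, this shows that $\xi\mapsto Z(\xi)$ is injective. Each $Z_{st}(\xi)$ is an integer of absolute value less than $2Mq^g$. Therefore $q^{g|\Pi|}\leq(4Mq^g)^{|E'|}$, and the claim follows by taking logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $0<\eta<1$. Suppose that integers $g\geq1$, $m>\rho$ and $1\leq\tau\leq m$ satisfy $h\tau m\leq\eta M$, where $h=g+3$.

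For any $n$, an interval of $nm$ integers splits into $n$ arithmetic progressions of length $m$ and difference $n$. Taking $n=h$, we cover all but at most $\eta M$ elements of $[M]$ by disjoint progressions $I$. Taking $n=h\tau$, we do the same with progressions $J$. All these progressions have diameter at most $\eta M$.

The sums in a block $I\times J$ have the form $\min I+\min J+h(x+\tau y)$ with $x,y\in[m]$. A sum determines $x$ modulo $\tau$, so we may take $\mu=\lceil m/\tau\rceil$. If a block contains a pair with $i+j\geq(\gamma+4\eta)M$, then
\begin{align*}
\min I+\min J\geq(\gamma+2\eta)M\geq\gamma M+g+\eta M,
\end{align*}
and~\eqref{eq:signif} holds for large $M$. These blocks are disjoint, each contains $m^2$ pairs, and together they contain at least $(\kappa(\gamma+4\eta)-2\eta-o(1))M^2$ pairs. Summing Lemma~\ref{lem:block} over them gives
\begin{align}
\frac{T_\gamma(M,r)}{M^2}\geq{}&\big(\kappa(\gamma+4\eta)-2\eta-o(1)\big)\nonumber\\
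&\times\frac{(1-\rho/m)^2}{\lceil m/\tau\rceil}\cdot\frac g{g+\log_q(4M)}.
\label{eq:master}
\end{align}

For (a), let $\psi=\sqrt{M/\ln M}/(\rho+1)$, which tends to infinity. Take $m=\tau=\lceil(\rho+1)\psi^{1/3}\rceil$ and $g=\lceil\psi^{1/3}\ln M\rceil$. Then $h\tau m=O(M/\psi)=o(M)$, and the second line of~\eqref{eq:master} tends to $1$. Letting $M\to\infty$ and then $\eta\to0$ gives the lower bound. For the matching upper bound, keep only the terms of~\eqref{eq:school} with $i+j\geq\gamma M-3\log_qM$. There are $(\kappa(\gamma)+o(1))M^2$ of them, and the omitted terms sum to $O(q^{\gamma M}/M)$.

For (b), fix $\eta$ so small that $\kappa(\gamma+4\eta)>2\eta$. Take $g=1$, $m=2\rho$ and $\tau=\lfloor\eta M/(4m)\rfloor$. In the stated range of $r$ we have $1\leq\tau\leq m$ for large $M$, and $\lceil m/\tau\rceil=O(r^2/M)$. The claim follows from~\eqref{eq:master}.
\end{proof}

\textbf{The remaining gap:} The function $T_\gamma(M,r)$ is non-increasing in $r$. By Theorem~\ref{thm:lower}(b), for fixed $0<\eps<1$, an exact scheme with at most $M^{1+\eps}$ queries therefore needs $r\geq M^{1-\eps/2-o(1)}$. Let $\delta^*(\eps)$ be the supremum of all $\delta$ for which exact schemes with $r\leq M^{1-\delta}$ and $T\leq M^{1+\eps}$ exist for all large $M$. For $0<\eps\leq1/2$, the two theorems give
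\begin{align*}
\frac{c_0\eps^2}{\ln(1/\eps)}\leq\delta^*(\eps)\leq\frac\eps2.
\end{align*}
We have not determined the order of $\delta^*(\eps)$ between these bounds.

\end{document}
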